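\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{assumption}{AS}

\title{Finite Sample Complexity of a Universal Annealing Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose we are given a distribution that can be sampled and $S$ unnormalized densities, each with an invariant Markov kernel, one of which is the target. We give a single algorithm that samples the target and estimates its normalizing constant in polynomial time unless one set is a bottleneck for all of the kernels at once. It needs no annealing path, no bounds on density ratios or normalizing constants, and no knowledge of which kernels mix. The algorithm is universal among methods that apply the kernels from warm starts: if any such method succeeds with $Q$ transitions and warmness $\omega$, even one designed with complete knowledge of the problem, then ours succeeds with $\mathcal{O}^*(\omega Q^2S^3)$ transitions. Common bottlenecks therefore determine the complexity of warm-start annealing up to polynomial factors. We apply the result to sequential Monte Carlo, tempered Markov chains, multimodal targets and path selection.
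\end{abstract}

\section{Introduction}

Sequential Monte Carlo (SMC) samplers~\cite{DDJ}, simulated annealing and tempered Markov chains~\cite{GT} are built from the same parts: an initial distribution that is easy to sample, a collection of intermediate distributions, and a Markov kernel for each. They differ in how they move particles between the distributions. A user must decide which method to run and along which path, and a poor decision can increase the cost exponentially without any visible sign of failure. It is natural to ask what can be achieved with a given set of parts, and whether one method always achieves it.

Marion, Mathews and Schmidler~\cite{MMS} made such comparisons possible by bounding the finite sample complexity of SMC. Their argument rests on showing that resampling gives each kernel a \emph{warm start}, as in the annealing analysis of Lov\'asz and Vempala~\cite{LV}. It assumes that adjacent distributions are close and that every kernel mixes rapidly. Sharper bounds of this type appear in~\cite{MMS2} and in Le Fay et al.~\cite{LCV}. For multimodal targets, Mathews and Schmidler~\cite{MS}, Lee and Santana-Gijzen~\cite{LSG} and Han et al.~\cite{HIS} require only local mixing, provided the modes keep enough mass along the path. Woodard et al.~\cite{WSH} give conditions of the same kind for tempering. Huang et al.~\cite{HMRW} and He et al.~\cite{He} analyze annealing under weak Poincar\'e inequalities. Each of these results is a sufficient condition for a particular algorithm, with hypotheses at every distribution on its path.

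Simulated tempering is less tied to a path, but it requires the normalizing constants. Ge et al.~\cite{GLR} estimate these one at a time, using rapid mixing on every initial segment of the ladder. The Wang--Landau algorithm~\cite{WL} and self-healing umbrella sampling~\cite{SHUS} estimate them together. Fort et al.~\cite{FortWL,FortSHUS} prove that these schemes converge, assuming that the chain is ergodic uniformly over all values of the weights.

In this paper we give a condition that is both necessary and sufficient, up to polynomial factors, for some warm-start method to sample the target $\pi$. We also give one algorithm that succeeds whenever the condition holds. For distributions $\mu_0,\ldots,\mu_S=\pi$ and kernels $K_1,\ldots,K_S$, define the total flow out of a set $B$ by
\begin{equation}\label{eq:flow}
\Phi(B)=\mu_0(B)+\sum_{s=1}^S\int_B\mu_s(dx)K_s(x,B^c).
\end{equation}
A \emph{common bottleneck} is a set for which $\Phi(B)$ is negligible but $\pi(B)$ is not. Such a set defeats every warm-start method. In its absence, our algorithm samples $\pi$ and estimates its normalizing constant in polynomial time. Every individual kernel may mix slowly, and different modes of $\pi$ may be reachable only through different intermediate distributions. The cost does not depend, even logarithmically, on the density ratios, the normalizing constants or the size of the state space. Since $\Phi$ can only increase when the collection is enlarged, a user who does not know which intermediate distributions will help can include all of the candidates. To our knowledge no earlier algorithm has been shown to have these properties.

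Several components of the algorithm are familiar. It runs regenerative tours from $\mu_0$, as in~\cite{GT,BCB}. It treats tempering as importance sampling from a mixture~\cite{MP,Tan}, and it adapts the mixture by accumulating importance weights, as in~\cite{SHUS}. The use of a geometrically killed walk to expose a sparse cut comes from local graph partitioning~\cite{ACL}. The analysis combines three facts. Killed tours do not overestimate a normalizing constant in expectation, whatever the kernels do. Underestimates only increase the flow across each cut. Finally, a distribution whose estimate is growing rapidly can be set aside temporarily without losing any part of the target.

Section~\ref{sec:alg} describes the algorithm and the class of methods it competes with. Section~\ref{sec:main} states the main results and Section~\ref{sec:proof} proves them. Section~\ref{sec:compare} compares the algorithm with SMC and shows that the restriction to warm starts cannot be removed. Section~\ref{sec:multi} treats multimodal targets and tempered Markov chains, and Section~\ref{sec:path} treats path selection.

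\section{The tour sampler}\label{sec:alg}

\subsection{Notation}

Let $(\X,\mathcal{B},\lambda)$ be a $\sigma$-finite measure space. For $s=0,\ldots,S$, where $S\ge1$, let $\mu_s$ be a probability measure with density $\mu_s(x)=q_s(x)/z_s$. We call $s$ a \emph{level}. We can evaluate each $q_s$ and sample from $\mu_0$. Rescaling $\lambda$, we take $z_0=1$. The target is $\pi=\mu_S$, and the order of the other levels plays no role. For $s\geq1$ we can simulate a $\mu_s$-invariant Markov kernel $K_s$, which need not be reversible or irreducible.

Let $\HH$ be the set of measurable functions $h:\X\to[0,1]$. For $h\in\HH$ define
\[
\D_s(h)=\frac12\iint\big(h(x)-h(y)\big)^2\mu_s(dx)K_s(x,dy),\qquad
\D(h)=\mu_0(h^2)+\sum_{s=1}^S\D_s(h).
\]
By invariance,
\begin{equation}\label{eq:dir}
\D_s(h)=\mu_s(h^2)-\mu_s(h\,K_sh)\le\mu_s(h^2)\qquad\text{and}\qquad \D(\one_B)=\Phi(B).
\end{equation}
Total variation distance is the supremum over sets. The \emph{overlap} of two distributions $\nu,\nu'$ is the total mass of $\nu\wedge\nu'$. The notation $\mathcal{O}^*$ hides powers of the logarithms of the displayed quantities.

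\subsection{The algorithm}

Fix $\theta\in(0,1)$. Given weights $v_1,\ldots,v_S\in(0,\infty]$, set
\[
m(x)=q_0(x)+\sum_{s=1}^S\frac{q_s(x)}{v_s},\qquad
a_0(x)=\frac{q_0(x)}{m(x)},\qquad a_s(x)=\frac{q_s(x)}{v_s\,m(x)}.
\]
Level $s$ is \emph{active} if $v_s<\infty$. A \emph{tour} is a sequence of states $X_1,\ldots,X_T$, begun by drawing $X_1\sim\mu_0$. At $X_k$ the tour ends with probability $\theta$. Otherwise a level $s$ is chosen with probability $a_s(X_k)$. If $s=0$ the tour ends, and if $s\ge1$ we draw $X_{k+1}\sim K_s(X_k,\cdot)$. On $\{m=0\}$ we put $a_0=1$; Lemma~\ref{lem:tour} shows that this set is almost surely not visited.

The \emph{tour sampler} runs $J$ rounds of $N$ tours and has one further parameter $L>1$. Each round proceeds as follows.
\begin{enumerate}
\item[(i)] For $s=1,\ldots,S$, let the \emph{seed} $\zeta_s$ be $\epsilon/(JS)$ times the sum of the final values of $Y_s$ in all earlier rounds, so that $\zeta_s=0$ in the first round. Then set $Y_s=0$.
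\item[(ii)] Run one tour with weights
\[
v_s=\begin{cases}\zeta_s+Y_s&\text{if }0<\zeta_s+Y_s\le L\zeta_s,\\ \infty&\text{otherwise.}\end{cases}
\]
\item[(iii)] For every $s\geq1$, active or not, add $N^{-1}\sum_{k=1}^Tq_s(X_k)/m(X_k)$ to $Y_s$. Return to (ii) until $N$ tours have been run.
\end{enumerate}
When all rounds are complete, define
\[
\hat\gamma(f)=\frac1{JN}\sum_{\text{tours}}\ \sum_{k=1}^{T}f(X_k)\frac{q_S(X_k)}{m(X_k)},\qquad
\hat z=\hat\gamma(1),\qquad \hat f=\frac{\hat\gamma(f)}{\hat z},
\]
where each tour uses its own $m$. The sample $\hat X$ is one of the visited states, chosen with probability proportional to its weight $q_S/m$. If $\hat z=0$ we set $\hat f=0$ and report failure in place of $\hat X$.

We measure cost by the number of visited states. Each requires one kernel transition or one draw from $\mu_0$, and one evaluation of each $q_s$.

\subsection{Warm algorithms}\label{sec:warm}

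A \emph{$Q$-step algorithm} generates at most $Q$ states. At each step it either draws a new state from $\mu_0$, or selects an earlier state $x$ and a level $s$ and draws a new state from $K_s(x,\cdot)$. It ends by returning one of its states or by reporting failure. Its choices may depend on its history, on auxiliary randomness and on complete knowledge of the problem, and no limit is placed on its computation. Its \emph{error} is the total variation distance between its output and $\pi$, with failure counted as a separate outcome.

For $\omega\ge1$, the algorithm is \emph{$\omega$-warm} if for every $s\ge 1$ and $B\in\mathcal{B}$
\begin{equation}\label{eq:warm}
\E\big[\text{number of steps that apply $K_s$ to a state in $B$}\big]\le\omega Q\,\mu_s(B).
\end{equation}
This asks only that the inputs to each kernel be $\omega$-warm on average.

Many analyses establish warmness only on a good event $\mathbf{C}$, which amounts to inserting $\one_{\mathbf C}$ in the expectation. That case is covered as well. Let the algorithm report failure as soon as the conditional probability of $\mathbf C$, given its history and its choice of next step, falls below $1/2$. The modified algorithm is $2\omega$-warm, and by Doob's inequality its error is larger by at most $2\Pr(\mathbf C^c)$.

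\section{Main result}\label{sec:main}

We consider three assumptions. In each, $\delta\ge0$ is an amount of target mass that may be out of reach.

\begin{assumption}\label{as:R}
For some $R\ge1$ and all $h\in\HH$, $\ \pi(h)\le\delta+\sqrt{R\,\D(h)}$.
\end{assumption}
\begin{assumption}\label{as:cut}
For some $\phi\in(0,1]$, every set $B$ with $\Phi(B)\le\phi$ has $\pi(B)\le\delta$.
\end{assumption}
\begin{assumption}\label{as:warm}
Some $\omega$-warm $Q$-step algorithm has error at most $\delta$.
\end{assumption}

AS\ref{as:R} is a weak Poincar\'e inequality~\cite{RW} for the collection as a whole, in which $R$ acts as an effective resistance between $\mu_0$ and $\pi$. AS\ref{as:cut} is the analogue, for several kernels with different invariant distributions, of the $s$-conductance of Lov\'asz and Simonovits~\cite{LS}.

\begin{theorem}\label{thm:main}
Assume AS\ref{as:R}. Fix $\epsilon\in(0,1/10]$ and put $\ell=20\log_2(SR/\epsilon)$. Let
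\begin{enumerate}
\item $\theta=\epsilon^2/(21RS\ell)$ and $L=2^{\ell-1}$.
\item $J=\lceil S/\epsilon\rceil$ and $N=\lceil\ell/(\epsilon\theta)\rceil$.
\end{enumerate}
Then the expected cost of the tour sampler is at most $252\,RS^3\ell^3/\epsilon^4$, and for any $f\in\HH$:
\[
\|\mathcal{L}(\hat X)-\pi\|_{\TV}\le2\delta+10\epsilon,\qquad
\E\Big|\frac{\hat z}{z_S}-1\Big|\le2\delta+10\epsilon,\qquad
\E\big|\hat f-\pi(f)\big|\le4\delta+20\epsilon.
\]
The cost bound and the inequality $\E\hat z\le z_S$ hold without AS\ref{as:R}.
\end{theorem}

Apart from $S$ and $\epsilon$, the parameters depend only on $R$, which can be regarded as a budget. For any budget the theorem holds with the smallest $\delta$ for which AS\ref{as:R} is true. When $\delta\le\epsilon$, Markov's inequality turns the bounds into a randomized approximation scheme for $\pi(f)$ and $z_S$.

The next theorem shows that the three assumptions are polynomially equivalent, and that they cannot be weakened.

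\begin{theorem}\label{thm:equiv}
Fix $\epsilon\in(0,1/10]$.
\begin{enumerate}
\item[(a)] AS\ref{as:cut} implies AS\ref{as:R} with $R=(S+1)/\phi^2$ and the same $\delta$.
\item[(b)] AS\ref{as:warm} implies AS\ref{as:R} with $R=2\omega Q^2$ and the same $\delta$.
\item[(c)] AS\ref{as:R} implies AS\ref{as:cut} with $\phi=\epsilon^2/R$ and $\delta+\epsilon$ in place of $\delta$. It also implies AS\ref{as:warm} with $\omega=1$, $Q=\mathcal{O}(RS^2/\epsilon^5)$ and $2\delta+5\epsilon$ in place of $\delta$.
\item[(d)] If AS\ref{as:cut} fails for given $\phi$ and $\delta$, there are $\mu_s$-invariant kernels $K_s'$ with
\[
\sum_{s=1}^S\int\mu_s(dx)\,\|K_s(x,\cdot)-K_s'(x,\cdot)\|_{\TV}\le2\phi
\]
for which every $Q$-step algorithm, warm or not, has error greater than $\delta-Q\phi$.
\end{enumerate}
\end{theorem}

Combining the theorems gives the universality of the tour sampler.

\begin{corollary}\label{cor:universal}
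The tour sampler satisfies the error bounds of Theorem~\ref{thm:main} at expected cost
\[
\mathcal{O}^*\Big(\frac{\omega Q^2S^3}{\epsilon^4}\Big)\ \text{ under AS\ref{as:warm}},\qquad
\mathcal{O}^*\Big(\frac{S^4}{\phi^2\epsilon^4}\Big)\ \text{ under AS\ref{as:cut}}.
\]
\end{corollary}

The algorithm in AS\ref{as:warm} may know every $z_s$ and need only produce one sample. The tour sampler is told nothing about that algorithm beyond the value of $\omega Q^2$, and it also estimates $z_S$. Part (d) widens the comparison further. Suppose an arbitrary $Q$-step algorithm has error at most $\delta$ under all perturbations of the kernels of the size displayed there, with $\phi=\epsilon/Q$. Then AS\ref{as:cut} holds with $\delta+\epsilon$, and the tour sampler again succeeds at polynomial cost.

\section{Error bounds}\label{sec:proof}

We first study a tour with fixed weights. The fraction of each point's mass that it misses is a function whose Dirichlet form is controlled by the length of the tour. We then show that tours are short on average, and that most of them have weights for which this control can be passed to $\D$.

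\subsection{A single tour}

Fix the weights, and let $c_s=z_s/v_s$, which is zero for an inactive level. The measure with density $m$ is
\[
M=\mu_0+\sum_{s=1}^Sc_s\mu_s.
\]
The tour is a Markov chain with sub-Markov kernel $P(x,\cdot)=(1-\theta)\sum_{s\ge1}a_s(x)K_s(x,\cdot)$. Since $a_sM=c_s\mu_s$, for any $u\in\HH$ we have
\begin{equation}\label{eq:push}
(uM)P=(1-\theta)\sum_{s=1}^Sc_s\,(u\mu_s)K_s.
\end{equation}

\begin{lemma}\label{lem:tour}
The expected occupation measure of a tour is at most $M$. Hence for every level $s$, active or not, and every $f\in\HH$,
\begin{equation}\label{eq:sub}
\E\sum_{k=1}^Tf(X_k)\frac{\mu_s(X_k)}{m(X_k)}\le\mu_s(f).
\end{equation}
Let $F\in\mathcal B$ and let $p$ be the probability that the tour visits $F$. The expected occupation measure of the states that precede any visit to $F$ equals $uM$, where $u\in\HH$ vanishes on $F$, $M(u)\le\E T$, and
\begin{equation}\label{eq:energy}
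\mu_0\big((1-u)^2\big)+(1-\theta)\sum_{s=1}^Sc_s\D_s(u)\le\theta\E T+p.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:push} and invariance, $\mu_0+MP\le M$. Induction gives $\sum_{k<n}\mu_0P^k\le M$ for all $n$, which proves the first claim and \eqref{eq:sub}. The occupation measure before $F$ is smaller and gives $F$ no mass, so it has a density $u$ with the stated properties.

By the Markov property, the measure $\mu_0+(uM)P$ agrees with $uM$ on $F^c$ and gives mass $p$ to $F$. Computing its total mass with \eqref{eq:push} gives
\[
1-\mu_0(u)=\theta\sum_{s}c_s\mu_s(u)+p\le\theta\E T+p.
\]
Integrating $u$ against the same measure gives $M(u^2)=\mu_0(u)+(1-\theta)\sum_sc_s\mu_s(u\,K_su)$. By \eqref{eq:dir}, this can be written as
\[
\mu_0(u^2)+\theta\sum_sc_s\mu_s(u^2)+(1-\theta)\sum_sc_s\D_s(u)=\mu_0(u).
\]
Drop the second term and add $1-2\mu_0(u)$ to both sides. The left side of \eqref{eq:energy} is then seen to be at most $1-\mu_0(u)$.
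\end{proof}

The coefficient of $\D_s$ in \eqref{eq:energy} grows as $v_s$ decreases. This is a form of Rayleigh's monotonicity principle, and it is the reason that an underestimate of $z_s$ can do harm only by lengthening the tour. We will also need the following moment bounds, a version of Khas'minskii's lemma.

\begin{lemma}\label{lem:moment}
Let $0\le w\le A$ be measurable and $W=\sum_{k=1}^Tw(X_k)$. Then $\E W^2\le(2A/\theta)\E W$. For $\eta=\theta/(2A)$ we also have $\E e^{\eta W}\le1+2\eta\E W$.
\end{lemma}

\begin{proof}
Let $W_k=\sum_{j=k}^Tw(X_j)$. Telescoping and convexity give
\[
W^2\le2\sum_{k=1}^Tw(X_k)W_k,\qquad e^{\eta W}-1\le\eta\sum_{k=1}^Tw(X_k)e^{\eta W_k}.
\]
Given $T\ge k$ and $X_1,\ldots,X_k$, the variable $W_k$ is stochastically at most $AT'$, where $T'$ is geometric on $\{1,2,\ldots\}$ with parameter $\theta$. Both claims follow, since $\E T'=1/\theta$ and $\E e^{\theta T'/2}=\theta/(e^{-\theta/2}-1+\theta)\le2$.
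\end{proof}

\subsection{Cost and regularity of the rounds}

From now on the parameters are those of Theorem~\ref{thm:main}. In particular $\theta\le1/6$, $\ell\ge10$ and $\theta N\ge\ell/\epsilon$. Number the tours $n=1,\ldots,JN$ and write $\E_n$ for expectation given everything that precedes tour $n$. The weights are fixed under this conditioning, so Lemmas~\ref{lem:tour} and~\ref{lem:moment} apply.

\begin{lemma}\label{lem:cost}
The expected number of states visited in any round is at most $N(1+2S\ell)$.
\end{lemma}

\begin{proof}
Let $A_{s,n}$ be the sum of $a_s(X_k)$ over tour $n$, so that its length is $T_n=\sum_{s=0}^SA_{s,n}$. By Lemma~\ref{lem:tour}, $\E_nA_{0,n}\le1$.

Fix $s\ge1$. The tours for which $s$ is active form an initial segment of the round, and $A_{s,n}=0$ for the others. Each tour in the segment multiplies $\zeta_s+Y_s$ by $1+A_{s,n}/N$. The product of these factors, omitting the last, is at most $L$. Since $a\wedge1\le\log_2(1+a)$, summing over the round gives
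\[
\sum_n\Big(\frac{A_{s,n}}N\wedge1\Big)\le\log_2L+1=\ell.
\]
On the other hand $a\wedge1\ge a-a^2/4$, so Lemma~\ref{lem:moment} with $w=a_s$ gives
\[
\E_n\Big(\frac{A_{s,n}}N\wedge1\Big)\ge\frac{\E_nA_{s,n}}N\Big(1-\frac1{2\theta N}\Big)\ge\frac{\E_nA_{s,n}}{2N}.
\]
Thus $\E\sum_nA_{s,n}\le2N\ell$. Summing over $s$ completes the proof.
\end{proof}

The cap $L$ is what makes this bound independent of the normalizing constants. We must now show that little is lost by deactivating levels. Put
\[
\kappa=\frac{\epsilon\theta}{JS^2N}.
\]
Writing $y=SR/\epsilon\ge10$, and using $J\le2S/\epsilon$, $N\le2\ell/(\epsilon\theta)$ and $\ell\le20y$, we find
\begin{equation}\label{eq:L}
\frac5\kappa\le\frac{8820\,S^5R^2\ell^3}{\epsilon^7}\le10^8y^{10}\le\frac{y^{20}}2=L.
\end{equation}
In a given round, the set of \emph{located} levels is $\G=\{s\ge1:\zeta_s\ge\kappa z_s\}$. The seeds increase from round to round, so $\G$ does too. The \emph{frontier} of a tour is the set
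\[
F=\big\{x:\ \mu_s(x)\ge\theta\,m(x)/S\ \text{ for some } s\in\{1,\ldots,S\}\setminus\G\big\}.
\]
These objects are used only in the analysis. Call a tour \emph{regular} if the following hold when it begins:
\begin{enumerate}
\item[$\mathbf{A}$:] $\zeta_s\le z_s$ for all $s\geq1$.
\item[$\mathbf{B}$:] $Y_s\le4z_s$ for all $s\in\G$.
\item[$\mathbf{C}$:] No earlier tour in the same round visited its frontier.
\end{enumerate}
Let $I_n$ be the indicator that tour $n$ is regular. If $s\in\G$, $\zeta_s\le z_s$ and $Y_s\le4z_s$, then \eqref{eq:L} gives $0<\zeta_s+Y_s\le5z_s\le L\zeta_s$. In that case level $s$ is active, and
\begin{equation}\label{eq:active}
c_s\ge1/5,\qquad \mu_s(x)\le5m(x)\ \text{ for all }x.
\end{equation}

\begin{lemma}\label{lem:regular}
The expected fraction of tours that are not regular is at most $3\epsilon$.
\end{lemma}

\begin{proof}
We treat the three conditions in turn. By \eqref{eq:sub}, the final value of $Y_s$ in each round has mean at most $z_s$. So in every round $\E\sum_s\zeta_s/z_s\le\epsilon$, and $\mathbf A$ fails with probability at most $\epsilon$.

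Next, condition on the start of a round in which $\mathbf A$ holds, and fix $s\in\G$. Let $W_i$ be the sum of $\mu_s(X_k)/m(X_k)$ over the $i$th tour of the round, so that $Y_s=z_sN^{-1}\sum_{i\le j}W_i$ after $j$ tours. Put $\eta=\theta/10$. If $Y_s\le4z_s$ when tour $i$ begins, then \eqref{eq:active}, \eqref{eq:sub} and Lemma~\ref{lem:moment} bound the conditional mean of $e^{\eta W_i}$ by $e^{2\eta}$. Therefore $\exp\big(\eta\sum_{i\le j}(W_i-2)\big)$, stopped when $Y_s$ first exceeds $4z_s$, is a supermartingale. If it is stopped in this way, its value exceeds $e^{2\eta N}$. A union bound shows that $\mathbf B$ fails during the round with conditional probability at most $Se^{-\theta N/5}\le Se^{-2\ell}\le\epsilon$.

Finally, a tour that visits its frontier adds at least $\theta z_s/(SN)$ to $Y_s$ for some $s\notin\G$. All later seeds of that level are then at least $\kappa z_s$, so the level joins $\G$. This can happen in at most $S$ rounds, and so $\mathbf C$ fails for at most a fraction $S/J\le\epsilon$ of the tours.
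\end{proof}

Apply Lemma~\ref{lem:tour} to tour $n$ and its frontier, and denote the resulting function and probability by $u_n$ and $p_n$. The next lemma is the only place where AS\ref{as:R} is used.

\begin{lemma}\label{lem:missed}
Assume AS\ref{as:R}. Then $\displaystyle\frac1{JN}\sum_n\E\big[I_n\,\pi(1-u_n)\big]\le\delta+\epsilon$.
\end{lemma}

\begin{proof}
Suppose tour $n$ is regular. For $s\in\G$, \eqref{eq:active} gives $(1-\theta)c_s\ge1/6$. Hence by \eqref{eq:energy},
\[
\mu_0\big((1-u_n)^2\big)+\sum_{s\in\G}\D_s(u_n)\le6(\theta\E_nT_n+p_n).
\]
For $s\notin\G$ we use \eqref{eq:dir} and the fact that $u_n$ vanishes on the frontier:
\[
\D_s(u_n)\le\mu_s(u_n)\le\frac\theta SM(u_n)\le\frac\theta S\E_nT_n.
\]
Since $\D_s(1-u_n)=\D_s(u_n)$, it follows that $\D(1-u_n)\le7(\theta\E_nT_n+p_n)$. By AS\ref{as:R},
\[
I_n\,\pi(1-u_n)\le\delta+\sqrt{7R\,(\theta\E_nT_n+I_np_n)}.
\]
By Lemma~\ref{lem:cost}, the average of $\E T_n$ over all tours is at most $1+2S\ell$. At most one regular tour in each round visits its frontier, so the average of $\E[I_np_n]$ is at most $1/N\le\theta$. By Jensen's inequality, the averaged expectation of the square root is at most
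\[
\sqrt{14R\theta(1+S\ell)}\le\sqrt{21R\theta S\ell}=\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:cost} the expected cost is at most $3JNS\ell\le252\,RS^3\ell^3/\epsilon^4$. Write $g=\hat\gamma/z_S$ and fix $f\in\HH$. By \eqref{eq:sub}, $\E g(f)\le\pi(f)$. Neither statement uses AS\ref{as:R}.

Let $V_n$ be $I_n$ times the sum of $f(X_k)\pi(X_k)/m(X_k)$ over the states of tour $n$ that precede any visit to its frontier. Then $g(f)\ge(JN)^{-1}\sum_nV_n$. For a regular tour we have $\pi(x)\le5m(x)$ off the frontier. This follows from \eqref{eq:active} if $S\in\G$, and from the definition of $F$ otherwise. Lemmas~\ref{lem:tour} and~\ref{lem:moment} therefore give
\[
\E_nV_n=I_n\,\pi(u_nf)\ge\pi(f)-(1-I_n)-I_n\,\pi(1-u_n),\qquad \E_nV_n^2\le\frac{10}\theta.
\]
The average of the martingale differences $V_n-\E_nV_n$ has second moment at most $10/(\theta JN)\le\epsilon^2$. Together with Lemmas~\ref{lem:regular} and~\ref{lem:missed}, this shows that
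\begin{equation}\label{eq:onesided}
\E\big(\pi(f)-g(f)\big)_+\le\Delta,\qquad\text{where }\Delta=\delta+5\epsilon.
\end{equation}
Because $\E g(f)\le\pi(f)$, we also have $\E(g(f)-\pi(f))_+\le\Delta$. Thus $\E|g(f)-\pi(f)|\le2\Delta$, and $f=1$ gives the bound for $\hat z$. The bound for $\hat f$ follows from
\[
|\hat f-\pi(f)|\le|g(1)-1|+|g(f)-\pi(f)|.
\]
Given the tours, the probability that $\hat X\in B$ is at least $g(\one_B)-(g(1)-1)_+$. Hence $\Pr(\hat X\in B)\ge\pi(B)-2\Delta$ for every $B$, which is the total variation bound.
\end{proof}

\subsection{Equivalence of the assumptions}

Part (a) below is the usual coarea argument. Part (b) adapts the multicommodity flow bound~\cite{Sinclair}, taking the ancestry of the output as the flow.

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
(a) AS\ref{as:cut} implies $\pi(B)\le\delta+\Phi(B)/\phi$ for every $B$. Apply this to $B=\{h>r\}$ and integrate over $r\in(0,1)$. By invariance and Cauchy--Schwarz,
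\[
\int_0^1\Phi(\{h>r\})\,dr=\mu_0(h)+\frac12\sum_s\iint|h(x)-h(y)|\,\mu_s(dx)K_s(x,dy)\le\sqrt{(S+1)\D(h)}.
\]

(b) Fix $h\in\HH$, and let $h$ be zero on the failure outcome. Assign an increment $d_i$ to step $i$ of the algorithm. A draw $y$ from $\mu_0$ has increment $h(y)$, and a move from $x$ to $y$ has increment $h(y)-h(x)$. The output descends from a draw from $\mu_0$ through a chain of at most $Q$ distinct steps, and the increments along this chain sum to $h(\text{output})$. So $h(\text{output})^2\le Q\sum_id_i^2$, where the sum now runs over all steps. By \eqref{eq:warm},
\[
\E\sum_id_i^2\le Q\mu_0(h^2)+2\omega Q\sum_s\D_s(h)\le2\omega Q\,\D(h).
\]
Therefore $\pi(h)\le\delta+\E h(\text{output})\le\delta+\sqrt{2\omega Q^2\D(h)}$.

(c) The first claim is AS\ref{as:R} with $h=\one_B$. For the second, run $N'=\lceil2/(\theta\epsilon^2)\rceil$ independent tours with $v_s=z_s$ and $\theta=\epsilon^2/(2R(S+1))$, and choose the output with probability proportional to $\pi/m$. Here $c_s=1$, $\pi\le m$ and $\E T\le S+1$. Lemma~\ref{lem:tour} with $F=\emptyset$ gives $\D(1-u)\le\epsilon^2/R$, so $\pi(1-u)\le\delta+\epsilon$. By Lemma~\ref{lem:moment}, the average over tours of $\sum_kf(X_k)\pi(X_k)/m(X_k)$ has variance at most $\epsilon^2$. This average therefore satisfies \eqref{eq:onesided} with $\Delta=\delta+2\epsilon$, and as before the error is at most $2\Delta$. Reporting failure after $Q=\lceil N'(S+1)/\epsilon\rceil$ steps adds at most $\epsilon$. The inputs to $K_s$ have expected occupation measure at most $N'a_sM=N'\mu_s$, so the algorithm is $1$-warm.

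(d) Take $B$ with $\Phi(B)\le\phi$ and $\pi(B)>\delta$. Let $(X,X')\sim\mu_s(dx)K_s(x,dx')$. By invariance, the events $\{X\in B,X'\notin B\}$ and $\{X\notin B,X'\in B\}$ have the same probability $\phi_s$, and $\sum_s\phi_s\le\phi$. Define $K_s'$ by altering only the moves of $K_s$ between $B$ and $B^c$. The destination of a move into $B$ is replaced by a draw from the law of $X'$ given $\{X\in B,X'\notin B\}$, and moves out of $B$ are treated symmetrically. If $\phi_s=0$, such moves are rejected. Because the two flows are equal, $K_s'$ is $\mu_s$-invariant, and at stationarity a move is altered with probability $2\phi_s$. Under these kernels no descendant of a state in $B^c$ lies in $B$. Any $Q$-step algorithm therefore returns a state in $B$ with probability at most $Q\mu_0(B)\le Q\phi$.
\end{proof}

\section{Comparison with SMC and MCMC}\label{sec:compare}

\subsection{SMC on an unknown path}

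A \emph{path} is a sequence of distinct levels $0=s_0,s_1,\ldots,s_k=S$. Consider the SMC algorithm of~\cite{MMS} along a path, with $N'$ particles and $t$ transitions per level. Let $\hat Z_j$ be its estimate of $z_{s_j}$, the product of the first $j$ average weights.

\begin{corollary}\label{cor:smc}
Suppose that on some path a final SMC particle has error at most $\delta_1$, and that with probability at least $1-\delta_2$ we have $\hat Z_j\ge z_{s_j}/\omega$ for all $j$. Then AS\ref{as:warm} holds with $Q=N'(kt+1)$ and $\delta=\delta_1+\delta_2$.
\end{corollary}

\begin{proof}
Any particle $\xi$ at stage $j$, after resampling and any number of transitions, satisfies $\E[\hat Z_j\one_B(\xi)]\le z_{s_j}\mu_{s_j}(B)$. This is the standard unbiasedness identity~\cite{DM}, which becomes an inequality if the supports are not nested. If the algorithm reports failure as soon as $\hat Z_j<z_{s_j}/\omega$, it satisfies \eqref{eq:warm}.
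\end{proof}

The tour sampler thus competes with SMC on the best of exponentially many paths, whatever the reason for the success of SMC on that path.

Mixing conditions of the kind used in~\cite{MMS} also give AS\ref{as:R} directly. Suppose that consecutive distributions on some path have overlap at least $\alpha$; the density ratio bound $WZ$ of~\cite{MMS} gives $\alpha=1/(WZ)$. Suppose also that $t$ steps of each kernel $K_s$ on the path bring every distribution bounded by $2\mu_s$ to within $\alpha\delta/(2k)$ of $\mu_s$. Let $\sigma$ be the normalized minimum of $\mu_s$ and one of its neighbors. Then $\sigma K_s^i\le\mu_s/\alpha$ for all $i$, and $\alpha\sigma+(1-\alpha)\mu_s\le2\mu_s$. It follows that
\[
|\sigma(h)-\mu_s(h)|\le\frac\delta{2k}+t\sqrt{2\D_s(h)/\alpha}.
\]
On the first link, $\sigma(h)\le\sqrt{\mu_0(h^2)/\alpha}$. Summing along the path and applying Cauchy--Schwarz gives AS\ref{as:R} with $R=(1+8kt^2)/\alpha$.

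\subsection{Limits of universality}

The linear dependence on $R$ in Theorem~\ref{thm:main} is optimal, and a factor of $S$ is unavoidable. Let $\X=\{0,1\}$, let $\mu_0$ be the point mass at $0$, and let every other $\mu_s$ be uniform. One kernel, chosen at random, changes the state with probability $r$, and the others are the identity. AS\ref{as:R} holds with $\delta=0$ and $R=1+1/(2r)$. An algorithm that is not told which kernel moves reaches state $1$ in $Q$ steps with probability at most $Qr/S$. It therefore needs $\Omega(RS)$ steps.

No algorithm can compete in the same way with methods that use cold starts. Let $\mu_0$ be uniform on $n^4$ points. Let $A_1,A_2$ be disjoint random subsets whose sizes are either $(n,n^2)$ or $(n^2,n)$. Take $q_1=\one_{A_1}$, $q_2=\one_{A_2}$ and $q_3=q_1+q_2$, with $K_1(x,\cdot)=\mu_1$, $K_2(x,\cdot)=\mu_2$ and $K_3$ the identity. One step of the kernel of the larger set, from any state, samples $\pi=\mu_3$ with error $1/(n+1)$.

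Now consider an algorithm that is not told the sets and makes $Q$ steps and density evaluations. Except with probability $\mathcal{O}(Q^2/n)$, it draws no point twice and meets $A_1\cup A_2$ only through $K_1$ and $K_2$. The two cases can be coupled so that it then sees the same values. Since $\pi(A_1)$ is $1/(n+1)$ in one case and $n/(n+1)$ in the other, its error in one of them is at least $1/2-\mathcal{O}(Q^2/n)$.

\section{Multimodal distributions}\label{sec:multi}

For $\rho\in(0,1]$, call a distribution $\nu$ a \emph{$\rho$-piece} if $\rho\Var_\nu(h)\le\D(h)$ for all $h\in\HH$. Pieces arise from local mixing. The off-diagonal flow of a Metropolis--Hastings kernel with target $\mu$ and proposal $\Psi$ is
\begin{equation}\label{eq:MH}
\mu(dx)\Psi(x,dy)\wedge\mu(dy)\Psi(y,dx),
\end{equation}
which is monotone in $\mu$. Suppose that $K_s$ is such a kernel, that $\mu_s\ge w\nu$, and that the kernel with the same proposal and target $\nu$ has spectral gap at least $\rho'\le1$. Then $\nu$ is a $w\rho'$-piece, whatever the rest of $\mu_s$ looks like.

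\begin{lemma}\label{lem:pieces}
Suppose $\pi$ is within total variation $\delta$ of a mixture of distributions $\pi_i$. Suppose that for each $i$ there is a sequence $\mu_0,\nu_1,\ldots,\nu_j=\pi_i$ with $j\le k$, in which $\nu_1,\ldots,\nu_j$ are $\rho$-pieces and consecutive terms have overlap at least $\alpha$. Then AS\ref{as:R} holds with $R=4k^2/(\alpha\rho)$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the normalized minimum of a piece $\nu$ and one of its neighbors. Since $\sigma\le\nu/\alpha$,
\[
|\sigma(h)-\nu(h)|\le\sqrt{\Var_\nu(h)/\alpha}\le\sqrt{\D(h)/(\alpha\rho)}.
\]
On the first link, $\sigma(h)\le\sqrt{\mu_0(h^2)/\alpha}$ obeys the same bound. Adding at most $2k$ terms gives $\pi_i(h)\le2k\sqrt{\D(h)/(\alpha\rho)}$. Now average over $i$.
\end{proof}

The resulting cost is $\mathcal{O}^*\big(k^2S^3/(\alpha\rho\epsilon^4)\big)$. In contrast to~\cite{MS,LSG,WSH}, no level needs a complete decomposition into modes, and no mode needs to retain mass at every level. Each component of $\pi$ may have its own route, which may pass through the levels in any order.

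\subsection{Comparison with tempered Markov chains}

Suppose that simulated tempering on some subset of the levels has spectral gap at least $\rho\le1$, for some weights that give levels $0$ and $S$ probability at least $p$ each. Apply its Poincar\'e inequality to the function $(s,x)\mapsto h(x)$. Changes of level leave this function fixed, so its Dirichlet form is at most $\D(h)$. Its variance is at least $p(\pi(h)-\mu_0(h))^2/2$. Hence AS\ref{as:R} holds with $\delta=0$ and $R=6/(p\rho)$.

Suppose instead that parallel tempering along some path has spectral gap at least $\rho\le1$, and that consecutive overlaps are at least $\alpha$. The function $\sum_sh(x_s)$ is unchanged by swaps (compare Zheng~\cite{Zheng}), so $\rho\sum_s\Var_{\mu_s}(h)\le\D(h)$. Every distribution on the path is then a $\rho$-piece, and Lemma~\ref{lem:pieces} gives $R=4S^2/(\alpha\rho)$ with $\delta=0$. In neither case does the tour sampler need to know the subset, the weights or the path.

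\subsection{Example: a target with no good path}

Let $\mu_0$ be uniform on $\{0,1\}^d$. For $j=1,\ldots,d$, include the uniform distribution on strings beginning with $j$ zeros and the uniform distribution on strings beginning with $j$ ones, each with the kernel $K_s(x,\cdot)=\mu_s$. Let $\pi$ be uniform on the two constant strings, with the identity kernel. Lemma~\ref{lem:pieces} applies with $k=d$, $\rho=1$ and $\alpha=1/2$, so the tour sampler has cost polynomial in $d$.

SMC fails on every path. If the level preceding $\pi$ is $\mu_0$, then fewer than $2^{d-2}$ particles all receive weight zero with probability at least $1/2$. Any other preceding level excludes one of the two constant strings. In both cases the error is at least $1/2$.

\section{Path selection for geometric mixtures}\label{sec:path}

Consider the family $q_\beta(x)=q_0(x)\exp(-\langle\beta,H(x)\rangle)$, where $\beta\in[0,1]^k$ and $H$ takes values in $[0,n]^k$. The target is $\mu_{\beta^*}$, and $K_\beta$ is the Metropolis--Hastings kernel for $\mu_\beta$ with a fixed proposal. The case $k=1$ is the usual geometric mixture. Further coordinates can represent an external field, or separate temperatures for different parts of a likelihood. They may allow a path to go around a phase transition, but choosing that path ordinarily requires knowledge of the phase diagram.

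\begin{corollary}\label{cor:path}
Suppose that for some set of at most $Q$ parameters in $[0,1]^k$, an $\omega$-warm $Q$-step algorithm using the corresponding kernels has error at most $\delta$. Run the tour sampler on $\beta^*$ and the grid of mesh $1/(kn)$, with $R=2e\omega Q^3$. Then it satisfies the error bounds of Theorem~\ref{thm:main}, and for fixed $k$ its expected cost is polynomial in $n$, $\omega$, $Q$ and $1/\epsilon$.
\end{corollary}

\begin{proof}
There are at most $(kn+1)^k+1$ levels. Rounding $\beta$ down to a grid point $\beta'$ gives $e^{-1}q_{\beta'}\le q_\beta\le q_{\beta'}$, and so $\mu_\beta\le e\,\mu_{\beta'}$. By \eqref{eq:MH}, $\D_\beta\le e\,\D_{\beta'}$. The form $\D$ for the parameters of the warm algorithm is therefore at most $eQ$ times the form $\D$ for the grid. Theorem~\ref{thm:equiv}(b) now gives AS\ref{as:R} for the grid.
\end{proof}

With a bounded number of parameters, the existence of a good annealing path is therefore enough for polynomial time sampling. The path does not have to be found.

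\section{Conclusion}

For a given collection of distributions and kernels, the complexity of warm-start annealing is determined up to polynomial factors by the flow \eqref{eq:flow}, and one algorithm attains it on every problem. Proving that a target can be sampled in polynomial time reduces to proving AS\ref{as:R} or AS\ref{as:cut}. These conditions involve only the normalized distributions and their kernels.

The polynomial overhead is substantial. When a good path is known, the SMC bounds of~\cite{MMS,MMS2,LCV} are much smaller than ours. We have also not closed the gap between the upper bound $\mathcal{O}^*(RS^3)$ and the lower bound $\Omega(RS)$. Each tour starts again from $\mu_0$, and resampling might allow distant states to be reused. Finally, the collection of kernels is fixed in advance. It would be useful to have a comparable guarantee for kernels that are learned from the particles.

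\end{document}
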